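# Learning Packet Arrangements in Multi-sensor Fusion: A Short Proof of the Correct Convergence of EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the model of Xu and Li, in which a fusion center receives steady-state Kalman estimates in an i.i.d. random order and learns the probabilities of the orders by expectation-maximization (EM). Their main theorem assumes that the orders induce linearly independent, nondegenerate Gaussian densities and that the initial weights are positive. It states that EM recovers the true probabilities when the sample size and the iteration count tend to infinity, in either order. We give a short proof from the inequality $\log x\le x-1$ and the ergodic theorem. Each iterate is compared directly with the true weights, so no maximum-likelihood estimator, optimality condition, or uniform law of large numbers is needed. Under the same assumptions, the convergence is almost sure and also holds as a joint limit. We also give one proof of their two theorems on the fusion error.

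## 1. Introduction

A multi-sensor estimator weights each local estimate according to the sensor that produced it. When packets lose their labels, these weights can no longer be assigned with certainty. Xu and Li [1] model this loss as a random permutation. They subtract the received estimates from a private estimate held by the center and obtain a Gaussian mixture with known components. Their Theorems 3.1 and 3.2 evaluate two fusion rules built on this statistic. Their Theorem 4.3, which we take as the main theorem, says that EM identifies the mixture weights.

The EM iteration for mixture weights has a long history. For a fixed dataset, its analysis goes back to Cover [2], Csiszár and Tusnády [3], and Vardi, Shepp and Kaufman [4], and was shortened by Iusem [5]. The simplest convergence proof we know is that of Zhao [6], who also obtains an $O(1/t)$ likelihood gap. It combines the Karush–Kuhn–Tucker (KKT) conditions, Cover's ascent lemma, and a Jensen inequality at a maximizer.

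These results concern the maximizer of the sample likelihood. Relating it to the true weights is a separate consistency problem; see, for example, [7]. Bounds that combine optimization error and sampling error appear in [8] under local contraction assumptions. The proof in [1] instead passes to a limiting fixed-point equation. It takes the convergence of the iterates as known and implicitly requires their limit to have no zero coordinate.

The contributions of this paper are the following.

1. We prove the main theorem of [1] under its original assumptions. One inequality, of the type found in [3], supplies likelihood ascent, the comparison with the true weights, and convergence for fixed data.
2. The proof gives an error bound valid for all iteration counts once the sample is large enough. It yields almost sure joint convergence, even when some true weights are zero.
3. We derive Theorems 3.1 and 3.2 of [1] from one calculation, so that all three theorems of that paper are covered.

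Section 2 fixes the model and Section 3 treats the fusion errors. Section 4, which is independent of Section 3, proves the main theorem and compares the argument with earlier ones. Section 5 gives an example, and Section 6 concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the Euclidean and Frobenius norms. Symmetric matrices are compared in the semidefinite order, and $\lambda_{\min}$ is the smallest eigenvalue. The all-ones vector is $\mathbf 1$, and $\Delta=\{a\in\mathbb R^m: a_j\ge0,\ \sum_j a_j=1\}$. A vector is positive if all its entries are.

## 2. Problem Formulation

### 2.1 System Model

The model of [1] is

$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i},\qquad i=0,\dots,N, \tag{1}$$

where $x_k\in\mathbb R^n$ and sensor $0$ belongs to the fusion center. The initial state and the white noises are independent, centered and Gaussian. The noise covariances are $Q\ge0$ and $R_i>0$. The pair $(A,Q^{1/2})$ is controllable and each $(A,C_i)$ is observable.

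Sensor $i$ computes a Kalman estimate $\hat x_{k,i}$ with error $e_{k,i}=x_k-\hat x_{k,i}$. As in [1], the filters are in steady state: the gains $K_i$ and the covariances $P_{ij}=\mathbb E[e_{k,i}e_{k,j}^{\mathrm T}]$ have their limiting values. The errors are centered and jointly Gaussian, and they satisfy

$$e_{k,i}=F_ie_{k-1,i}+(I-K_iC_i)w_{k-1}-K_iv_{k,i},\qquad F_i=(I-K_iC_i)A. \tag{2}$$

Under the stated controllability and observability, each $F_i$ has spectral radius less than one [9, Ch. 4].

Let $\theta_k$ stack the differences $\hat x_{k,0}-\hat x_{k,i}=e_{k,i}-e_{k,0}$ for $i=1,\dots,N$. Put $\Psi=\mathbb E[\theta_k\theta_k^{\mathrm T}]$ and $\tilde\Psi=\mathbb E[\theta_ke_{k,0}^{\mathrm T}]$. As in [1], assume $\Psi>0$.

With correct labels, the center uses the minimum-variance combination $\sum_{i=0}^NW_i\hat x_{k,i}$ subject to $\sum_{i=0}^N W_i=I$. Writing $W=[W_1,\dots,W_N]$, its error is $\bar e_k=e_{k,0}+W\theta_k$. The normal equations of this least-squares problem are

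$$\mathbb E[\bar e_k\theta_k^{\mathrm T}]=0,\qquad\text{that is,}\qquad W=-\tilde\Psi^{\mathrm T}\Psi^{-1}. \tag{3}$$

### 2.2 Data Packets with Disrupted Identities

Let $m=N!$, and let $\Gamma_1,\dots,\Gamma_m$ be the matrices that permute $N$ blocks of length $n$. At time $k$, the center receives $\hat x_k^*=\Gamma_{h_k}\hat x_{k,1:N}$, where $\hat x_{k,1:N}$ stacks the estimates of sensors $1,\dots,N$. The indices $h_k$ are i.i.d., independent of (1), with $\Pr(h_k=j)=\alpha_j$.

By subtracting each received block from $\hat x_{k,0}$, the center obtains $\theta_k^*=\Gamma_{h_k}\theta_k$. Its density is

$$\sum_{j=1}^m\alpha_jf_j,\qquad f_j=\text{density of }\mathcal N(0,\Gamma_j\Psi\Gamma_j^{\mathrm T}). \tag{4}$$

### 2.3 Problems of Interest

1. What is the error of a fusion rule that uses $\theta_k^*$ to undo the permutation?
2. Does EM, applied to $\theta_1^*,\dots,\theta_L^*$, recover $\alpha$?

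## 3. Fusion Estimation with Prior Information

We drop the time index in this section. Let $\Lambda=\Lambda(\theta^*)$ be measurable, with values in the convex hull of the $\Gamma_j$, and consider

$$\bar x^\Lambda=W_0\hat x_0+W\Lambda^{\mathrm T}\hat x^*=\hat x_0-W\Lambda^{\mathrm T}\theta^*. \tag{5}$$

The two expressions agree because $\Lambda^{\mathrm T}$ fixes every vector made of $N$ equal blocks. The Bayesian rule of [1] is $\Lambda=\sum_j\Pr(h=j\mid\theta^*)\Gamma_j$. The greedy rule is $\Lambda=\Gamma_j$, with $j$ maximizing $f_j(\theta^*)$. The next statement therefore contains Theorems 3.1 and 3.2 of [1].

**Theorem 3.1.** *In the model of Section 2, put*

$$\Theta_j=\mathbb E[\Lambda^{\mathrm T}\theta^*\theta^{*\mathrm T}\mid h=j],\qquad \tilde\Theta_j=\mathbb E[\Lambda^{\mathrm T}\theta^*\theta^{*\mathrm T}\Lambda\mid h=j].$$

*The second-moment matrix $P^\Lambda$ of $x-\bar x^\Lambda$ satisfies*

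$$P^\Lambda=P_{00}+\sum_j\alpha_j\Big(W\tilde\Theta_jW^{\mathrm T}+W\Theta_j\Gamma_j\Psi^{-1}\tilde\Psi+(W\Theta_j\Gamma_j\Psi^{-1}\tilde\Psi)^{\mathrm T}\Big), \tag{6}$$

$$\operatorname{Tr}P^\Lambda\le\operatorname{Tr}\big(P_{00}+\tilde\Psi^{\mathrm T}\Psi^{-1}\tilde\Psi\big)+2\|W^{\mathrm T}W\|_{\mathrm F}\operatorname{Tr}\Psi. \tag{7}$$

**Proof.** With $z=\Lambda^{\mathrm T}\theta^*$, the error is $e_0+Wz$. By (3) and joint Gaussianity, the centered vector $\bar e=e_0+W\theta$ is independent of $(\theta,h)$, and hence of $z$. Thus

$$\mathbb E[ze_0^{\mathrm T}]=-\mathbb E[z\theta^{\mathrm T}]W^{\mathrm T}=\sum_j\alpha_j\Theta_j\Gamma_j\Psi^{-1}\tilde\Psi,$$

and expanding the second moment gives (6). Taking traces,

$$\operatorname{Tr}(P^\Lambda-P_{00})=\mathbb E\big[\|Wz\|^2-2(Wz)^{\mathrm T}W\theta\big]\le2\,\mathbb E\|Wz\|^2+\mathbb E\|W\theta\|^2.$$

The last term is $\operatorname{Tr}(\tilde\Psi^{\mathrm T}\Psi^{-1}\tilde\Psi)$ by (3). Since $\Lambda$ is an average of orthogonal matrices, $\|z\|\le\|\theta\|$. Hence $\|Wz\|^2\le\|W^{\mathrm T}W\|_{\mathrm F}\|\theta\|^2$, which gives (7). ∎

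**Remark 3.2.** The Gaussian decorrelation is the one used in [1]. Equation (3) shows that its residual is simply the error $\bar e$ with correct labels. For any square-integrable function $z$ of $\theta^*$, the second moment of $e_0+Wz$ is therefore

$$\mathbb E[\bar e\bar e^{\mathrm T}]+W\,\mathbb E[(z-\theta)(z-\theta)^{\mathrm T}]\,W^{\mathrm T}.$$

The Bayesian rule has $z=\mathbb E[\theta\mid\theta^*]$, which minimizes this matrix. Its error matrix is thus at most that of the greedy rule, and at most $P_{00}$ (take $z=0$).

## 4. Learning Prior Information with the EM Algorithm

### 4.1 The EM Iteration

Let $f_1,\dots,f_m$ be everywhere positive probability densities, such as those in (4). Write $f_a=\sum_ja_jf_j$ for $a\in\mathbb R^m$. For a dataset $\Xi_L=(\xi_1,\dots,\xi_L)$, write $\langle\varphi\rangle=L^{-1}\sum_{k=1}^L\varphi(\xi_k)$. For $a\in\Delta$, define

$$\ell(a)=\langle\log f_a\rangle,\qquad r_j(a)=\langle f_j/f_a\rangle>0,\qquad a_j^+=a_jr_j(a).$$

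These functions are continuous on all of $\Delta$, and $a^+\in\Delta$. The EM algorithm of [1] is

$$\hat\alpha^{t+1}=(\hat\alpha^t)^+, \tag{8}$$

started from a fixed positive $\hat\alpha^0\in\Delta$. All its iterates are positive. We write $\hat\alpha^t(\Xi_L)$ when the dataset matters, and put $c=\max_j\log(1/\hat\alpha_j^0)$.

### 4.2 Correct Convergence Analysis

We use two standard facts [10, Ch. 6].

- **(E1)** If $(\xi_k)$ is stationary and ergodic and $\mathbb E|\varphi(\xi_1)|<\infty$, then $\langle\varphi\rangle\to\mathbb E\varphi(\xi_1)$ almost surely as $L\to\infty$.
- **(E2)** If $(\zeta_k)_{k\in\mathbb Z}$ is i.i.d. and $\Phi$ is measurable, then the sequence $\Phi(\zeta_k,\zeta_{k-1},\dots)$ is stationary and ergodic.

The first lemma is deterministic. Its conclusions are known [3, 6], and we derive both from one inequality.

**Lemma 4.1.** *For every dataset, the iterates (8) converge as $t\to\infty$, and*

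$$\ell(a)-\ell(\hat\alpha^t)\le\frac c{t+1}\qquad\text{for all }a\in\Delta,\ t\ge0. \tag{9}$$

**Proof.** Let $a,b\in\Delta$. The functions $a_jf_j/f_a$ sum to one and have averages $a_j^+$. So $\log x\le x-1$ gives

$$\ell(a)-\ell(b)-\sum_ja_j^+\log r_j(b)=\sum_j\Big\langle\frac{a_jf_j}{f_a}\log\frac{f_a}{r_j(b)f_b}\Big\rangle\le\sum_ja_j\frac{\langle f_j/f_b\rangle}{r_j(b)}-1=0. \tag{10}$$

First take $b=a^+$. Then $\ell(a)-\ell(b)\le\sum_jb_j(r_j(b)-1)=0$, so $\ell(\hat\alpha^t)$ is nondecreasing.

Next take $b=\hat\alpha^s$. Then

$$\ell(a)-\ell(\hat\alpha^s)\le\sum_ja_j^+\big(\log\hat\alpha_j^{s+1}-\log\hat\alpha_j^s\big). \tag{11}$$

Sum over $s=0,\dots,t$. The right sides telescope to at most $c$, and each left side is at least $\ell(a)-\ell(\hat\alpha^t)$. This proves (9).

Finally, let $a=\lim_i\hat\alpha^{t_i}$ be a cluster point. The left side of (11) is then nonnegative, so $V(b)=\prod_{j:\,a_j^+>0}b_j^{a_j^+}$ is nondecreasing along the iterates. Since $\hat\alpha^{t_i+1}\to a^+$, we get $V(\hat\alpha^t)\to V(a^+)$. By the weighted arithmetic–geometric mean inequality, applied to the ratios $b_j/a_j^+$, the continuous function $V$ has $a^+$ as its unique maximizer on the compact set $\Delta$. Hence $\hat\alpha^t\to a^+$. ∎

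We now apply (9) with $a$ equal to the true weights.

**Proposition 4.2.** *Let the positive densities $f_j$ be linearly independent in $L^1$. Let $(\xi_k)$ be stationary and ergodic with marginal density $f_\alpha$, where $\alpha\in\Delta$. Then, almost surely, all the following limits exist and*

$$\lim_{t\to\infty}\lim_{L\to\infty}\hat\alpha^t(\Xi_L)=\lim_{L\to\infty}\lim_{t\to\infty}\hat\alpha^t(\Xi_L)=\lim_{t,L\to\infty}\hat\alpha^t(\Xi_L)=\alpha. \tag{12}$$

**Proof.** Put $f=(f_1,\dots,f_m)^{\mathrm T}$ and $S=\sum_jf_j$, and define

$$\varepsilon_L=\big\|\langle f/f_\alpha\rangle-\mathbf 1\big\|,\qquad\lambda_L=\lambda_{\min}\Big\langle\frac{ff^{\mathrm T}}{4Sf_\alpha}\Big\rangle.$$

The function $f_j/f_\alpha$ has mean $\int f_j=1$ and dominates row $j$ of the matrix being averaged. By (E1), almost surely,

$$\varepsilon_L\to0,\qquad\lambda_L\to\lambda_{\min}\int\frac{ff^{\mathrm T}}{4S}>0.$$

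The last limit is positive because linear independence gives $\int f_d^2/S>0$ for every $d\ne0$.

Let $d=\hat\alpha^t-\alpha$ and $u=f_{\hat\alpha^t}/f_\alpha=1+f_d/f_\alpha$. Both $1$ and $u$ are at most $S/f_\alpha$, so

$$\log u\le2(\sqrt u-1)=u-1-\frac{(u-1)^2}{(1+\sqrt u)^2}\le\frac{f_d}{f_\alpha}-\frac{f_d^2}{4Sf_\alpha}.$$

Average over the data. Using (9) with $a=\alpha$, and $\mathbf 1^{\mathrm T}d=0$, we obtain

$$-\frac c{t+1}\le\langle\log u\rangle\le\varepsilon_L\|d\|-\lambda_L\|d\|^2.$$

Whenever $\lambda_L>0$, it follows that

$$\|\hat\alpha^t(\Xi_L)-\alpha\|\le\frac{\varepsilon_L}{\lambda_L}+\sqrt{\frac c{\lambda_L(t+1)}}\qquad\text{for all }t\ge0. \tag{13}$$

This proves the joint limit. It also proves both iterated limits, provided the inner limits exist.

The inner limit in $t$ exists by Lemma 4.1. For the inner limit in $L$, we show by induction on $t$ that $\hat\alpha^t(\Xi_L)$ tends almost surely to a deterministic positive vector. This is clear for $t=0$. Suppose the limit at step $t$ is $b$. The ratio $f_{\hat\alpha^t}/f_b$ lies between the smallest and the largest of the numbers $\hat\alpha_j^t/b_j$, so it tends to $1$ uniformly. Applying (E1) to the bounded function $f_j/f_b$ gives

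$$\hat\alpha_j^{t+1}=\hat\alpha_j^t\langle f_j/f_{\hat\alpha^t}\rangle\longrightarrow b_j\int\frac{f_jf_\alpha}{f_b}>0.$$

This completes the induction. Only countably many null sets have been discarded. ∎

The main theorem of [1] follows.

**Theorem 4.3.** *In the model of Section 2, let $\Xi_L=(\theta_1^*,\dots,\theta_L^*)$, and suppose that the Gaussian densities in (4) are linearly independent. For every $\alpha\in\Delta$ and every positive $\hat\alpha^0\in\Delta$, the EM iterates satisfy (12) almost surely, and hence in probability.*

**Proof.** Stack (2) as $e_k=Fe_{k-1}+\eta_k$, where $F$ has spectral radius less than one and the $\eta_k$ are i.i.d. centered Gaussian vectors. The steady-state covariance is the unique solution of $X=FXF^{\mathrm T}+\operatorname{Cov}(\eta_k)$. After extending the i.i.d. pairs $(\eta_k,h_k)$ to $k\in\mathbb Z$, we may therefore take $e_k=\sum_{s\ge0}F^s\eta_{k-s}$ without changing the law of the data.

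Then $\theta_k^*$ is a fixed measurable function of $(\eta_{k-s},h_{k-s})_{s\ge0}$, so it is stationary and ergodic by (E2). Its density is $f_\alpha$ by (4), and Proposition 4.2 applies. ∎

### 4.3 Analysis and Comparison

The shortest complete route to Theorem 4.3 that we can assemble from earlier work combines [6] with a consistency argument. Both that route and ours need the ergodicity of the data and the inner limit in $L$. The other steps compare as follows.

| Step | Route through [6] | This paper |
|---|---|---|
| Likelihood gap | KKT conditions, then Jensen at a maximizer | (10), valid at every $a$ |
| Likelihood ascent | Cover's separate lemma | $b=a^+$ in (10) |
| Convergence in $t$ | First show that a cluster point is optimal | Any cluster point in (11) |
| Passage to $\alpha$ | Consistency of the sample maximizer | $a=\alpha$ in (9), giving (13) |
| The order $\lim_t\lim_L$ | Analyze population EM, or prove uniform convergence of $\ell$ | (13) again |

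The individual devices are classical. Inequality (10) is what the three- and four-point properties of Csiszár and Tusnády [3] give for this iteration. Telescoping and the use of a monotone divergence at a cluster point appear in [6]. That paper also turns the likelihood gap into a distance to the sample maximizers. The bound $\log u\le2(\sqrt u-1)$ is the usual Hellinger estimate of likelihood theory [11, Ch. 5].

The simplification lies in how these devices are combined. Keeping $a$ arbitrary in (10), with $a^+$ as the coefficient vector, lets the same inequality prove ascent and accept $\alpha$ or a cluster point as the comparison vector. No vector ever has to be shown to be a maximizer or a fixed point.

## 5. Example

The case $L=1$ can be solved exactly and shows why avoiding fixed-point equations helps. Here (8) gives

$$\hat\alpha_j^t=\frac{\hat\alpha_j^0f_j(\theta_1^*)^t}{\sum_i\hat\alpha_i^0f_i(\theta_1^*)^t}.$$

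The first iterate is the Bayesian posterior for the prior $\hat\alpha^0$. If the largest $f_j(\theta_1^*)$ is unique, the iterates converge to the vertex $a$ selected by the greedy rule. At that vertex, $r_i(a)<1$ for every other index $i$.

Positive iterates can thus have a boundary limit, where $a^+=a$ does not imply that all $r_i(a)$ equal one. The proof in [1] uses the population version of this implication, so it needs an additional argument to exclude such limits. Lemma 4.1 and Proposition 4.2 hold on the closed simplex and need none.

## 6. Conclusion

In the steady-state model of Xu and Li, with linearly independent nondegenerate Gaussian components and positive initial weights, the correct convergence of EM follows from inequality (10), a quadratic bound on the logarithm, and the ergodic theorem. The resulting estimate (13) separates sampling error from iteration error. It therefore handles both orders of limits and the joint limit at once.
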